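# Optimal Step-Size Schedules for the Hybrid Federated Algorithm HFM on Interpolating Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid federated learning (FL) algorithm HFM of Peng et al. combines Q local iterations on stale embeddings with model averaging across silos. We determine how far step-size scheduling can improve it on full-batch least squares whose silos share a solution. Step sizes are at most the inverse smoothness constant, common to all devices, and fixed within each round. With condition number κ, horizontal or vertical FL alone reaches relative squared error ε in O(κ log(1/ε)) rounds. For fixed Q, large κ, and small ε, we prove that HFM with the best constant or monotone schedule needs Θ(κ^{3/2} log(1/ε)) embedding exchanges in the worst case. For Q ≥ 2, the optimum over all schedules is Θ(κ^{1+1/(2Q)} log(1/ε)). The lower bounds hold on one instance with two silos and two devices, for all averaging times, even if the schedule is chosen with knowledge of the data. Independent random step sizes attain the optimum in expectation. The gain depends on HFM exchanging embeddings before it averages: in the opposite order, the exponent is 3/2 for the best schedule and every Q ≥ 2. Finally, a geometrically distributed number of local iterations restores the O(κ log(1/ε)) bound in expectation.**

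***Index Terms*—Federated learning (FL), lower bounds, multimodal Internet of Things (IoT), random step sizes, stale embeddings.**

## I. Introduction

In a multimodal IoT system, training data are split in two directions. Households or factories, called silos, own different samples, and the devices inside a silo record different features of each sample. Peng et al. [1] proposed HFM for this setting. Devices exchange embeddings every $Q$ iterations, as in vertical FL (VFL). Silos average their models every $RQ$ iterations, as in horizontal FL (HFL).

Theorem 1 of [1] allows step sizes up to the inverse smoothness constant. Its bound contains error terms that persist even with exact gradients. One might expect these terms to be removable when a single model fits every silo, because there is then neither noise nor disagreement about the solution. Indeed, on least squares of this kind, HFL and VFL each match the order of gradient descent. This raises two questions.

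1. *Does* HFM inherit the rate of its two components?
2. If it does not, *how much* of the loss can a step-size schedule recover?

We study both questions for full batches and for step sizes in the range of [1] that may change from round to round. Constants may depend on $Q$.

The answer to the first question is no. Stale embeddings make each silo precondition its gradient in its own way, and the average of these updates can point away from the solution. Constant and monotone schedules therefore lose a factor $\sqrt\kappa$, where $\kappa$ is the condition number.

The answer to the second question rests on a detail of Algorithm 1 in [1]. Embeddings are exchanged *before* averaging, so the following local iterations use embeddings of models that have already been overwritten. This adds a second error whose sign is opposite to the first. An oscillating schedule can cancel the two errors through order $Q$ in the step size. For $Q\ge2$, it cannot also remove the next order.

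Our contributions are as follows.

1. For $Q\ge2$, we prove that every such schedule needs $\Omega(\kappa^{1+1/(2Q)}\log(1/\varepsilon))$ VFL rounds on one fixed instance.
2. We give a random schedule that matches this bound in expectation, for any number of silos and devices.
3. We prove that the optimal exponent is $3/2$ for monotone schedules. For $Q\ge2$, it is also $3/2$ for arbitrary schedules if averaging precedes the exchange.
4. We show that randomizing the number of local iterations removes the polynomial loss.

Section II reviews earlier work, Section III sets up the problem, and Section IV describes the schedules. Section V states the results, Section VI compares them with HFL and VFL, and Section VII concludes. The appendices prove the two theorems.

## II. Related Work

First, HFL by model averaging [2] has a developed theory of lower bounds [3], [4], including minimax bounds under interpolation [5]. On quadratics it is gradient descent on a surrogate loss [6], and the resulting tradeoff between bias and conditioning is known sharply [7]. That bias vanishes when the silos share a solution, so it cannot explain the loss found here. Beyond quadratics, the averaged update need not be a gradient field [8].

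Second, local iterations on stale embeddings were analyzed for VFL in [9] and [10]. The latter allows one step size per round, as we do. The closest hybrid methods are HFM [1] and TDCD [11]. With full batches and aligned sample partitions, TDCD is the average-first variant below with $R=1$. These works prove upper bounds on the squared gradient norm that decay as the inverse square root of the number of rounds. We know of no published lower bound that determines how either hybrid method depends on $\kappa$.

Several of our ideas have precedents. Client-specific preconditioners can bias FL [12], and a mismatched adjoint affects the convergence of the Kaczmarz method [13]. Random step sizes can accelerate gradient descent [14]. Random communication times appear in [15] and [16], and [15] relates them to a consensus penalty. Our lower bound resembles the order barrier for splitting methods with positive coefficients [17], [18], although it does not use that result. The new elements are the cancellation between the two kinds of staleness and the exact limit of that cancellation.

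## III. Problem Formulation

TABLE I. ESSENTIAL NOTATIONS

| Notation | Definition |
|---|---|
| $M$, $K$ | Numbers of silos and of devices per silo |
| $p_m=N_m/N>0$ | Fraction of the samples held by silo $m$ |
| $Q$ | Local iterations per VFL round |
| $n$ | Number of VFL rounds; $n=RP$ for $P$ global rounds |
| $\eta_j$ | Step size in round $j$ |
| $\iota_j\in\{0,1\}$ | Indicator of averaging in round $j$ |
| $\Theta_m^j$, $\bar\Theta^j$ | Model of silo $m$ entering round $j$, and $\sum_mp_m\Theta_m^j$ |
| $H_m$, $D_m$ | Hessian of silo $m$, and its block-diagonal part |

Device $k$ of silo $m$ holds a feature matrix $\mathbf x_m^k$ and a parameter block $\theta^k$. Its embedding is $\mathbf x_m^k\theta^k$, and the edge server adds the embeddings. With $\Theta=[\theta^1,\dots,\theta^K]$, the objectives are

$$f_m(\Theta)=\frac1{2N_m}\Big\|\sum_{k=1}^K\mathbf x_m^k\theta^k-\mathbf y_m\Big\|^2,\qquad f=\sum_{m=1}^Mp_mf_m. \tag{1}$$

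Every positive semidefinite matrix arises as $H_m$ for suitable data. The matrix $D_m$ keeps the $K$ diagonal blocks of $H_m$. We write $\bar H=\sum_mp_mH_m$.

All silos start from the same nonoptimal point $\Theta^0$. We measure the relative squared error

$$\mathcal E_n=\frac{\operatorname{dist}(\bar\Theta^n,\arg\min f)^2}{\operatorname{dist}(\Theta^0,\arg\min f)^2}. \tag{2}$$

## IV. HFM With a Schedule

**Algorithm 1: HFM [1] with round-dependent parameters**

For $j=0,\dots,n-1$:

1. The devices of each silo exchange the embeddings of $\Theta_m^j$.
2. If $\iota_j=1$, every silo replaces its model by $\bar\Theta^j$.
3. Each device takes $Q$ gradient steps of size $\eta_j$ on its own block, holding the other devices' embeddings from Step 1 fixed. The result is $\Theta_m^{j+1}$.

In [1], $\eta_j$ is constant and $\iota_j=1$ exactly when $R$ divides $j$. The *average-first variant* swaps Steps 1 and 2.

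### A. One Round in Closed Form

Define the polynomials

$$\Lambda_j(\lambda)=(1-\eta_j\lambda)^Q,\qquad \varphi_j(\lambda)=\frac{1-\Lambda_j(\lambda)}{\lambda}=\eta_j\sum_{\ell=0}^{Q-1}(1-\eta_j\lambda)^\ell. \tag{3}$$

Let $\vartheta$ be the current model of silo $m$ during Step 3. The stacked stale gradients equal $\nabla f_m(\Theta_m^j)+D_m(\vartheta-\Theta_m^j)$. Each iteration thus multiplies $\vartheta-\Theta_m^j$ by $I-\eta_jD_m$ and subtracts $\eta_j\nabla f_m(\Theta_m^j)$. After $Q$ iterations,

$$\Theta_m^{j+1}=\Theta_m^j-\varphi_j(D_m)\nabla f_m(\Theta_m^j)-\iota_j\Lambda_j(D_m)(\Theta_m^j-\bar\Theta^j). \tag{4}$$

*Remark 1:* Suppose that $\varphi_j=\tau\Lambda_j$ for some $\tau>0$. An averaging round would then be a preconditioned gradient step on $\sum_mp_m[f_m(\Theta_m)+\|\Theta_m-\bar\Theta\|^2/(2\tau)]$. This identity cannot hold, because the two polynomials have different degrees. The schedules below enforce it approximately or exactly in expectation.

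### B. Random Step Sizes

Let $Q\ge2$. Fix a finitely supported random variable $\rho\ge0$ with

$$\mathbb E[\rho^\ell]=\binom Q\ell^{-1},\qquad \ell=1,\dots,Q. \tag{5}$$

Such a variable exists. By the beta integral, the density $(Q+1)(1+t)^{-Q-2}$ on $[0,\infty)$ has these moments. By Tchakaloff's theorem [19], any probability measure on $[0,\infty)$ with $Q$ finite moments shares them with a finitely supported probability measure on $[0,\infty)$. For $Q=2$, one may take $\rho=2$ with probability $1/4$ and $\rho=0$ otherwise.

The schedule is $\eta_j=\tau\rho_j$, where the $\rho_j$ are independent copies of $\rho$ drawn from a shared seed. The binomial theorem gives

$$\mathbb E\Lambda_j(\lambda)=\sum_{\ell=0}^Q(-\tau\lambda)^\ell,\qquad \mathbb E\varphi_j(\lambda)-\tau\,\mathbb E\Lambda_j(\lambda)=-\tau(-\tau\lambda)^Q. \tag{6}$$

### C. Random Numbers of Local Iterations

Alternatively, keep $\eta$ fixed and run $Q_j$ iterations in round $j$. The $Q_j$ are shared by all devices, independent, and geometric on $\{0,1,2,\dots\}$ with mean $Q$. With $\tau=\eta Q$, summing the geometric series gives

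$$\mathbb E\Lambda_j(\lambda)=\frac1{1+\tau\lambda},\qquad \mathbb E\varphi_j(\lambda)=\tau\,\mathbb E\Lambda_j(\lambda). \tag{7}$$

## V. Theoretical Analysis

*Assumption 1:* Some $\Theta^*$ satisfies $f_m(\Theta^*)=0$ for all $m$.

*Assumption 2:* We have $H_m\preceq LI$ for all $m$, and every nonzero eigenvalue of $\bar H$ is at least $L/\kappa$.

The matrix $\bar H$ may be singular, as it is for overparameterized models. It is singular in our hard instance when $Q\ge2$.

*Assumption 3:* Gradients use full batches. The step size $\eta_j\in[0,1/L]$ is common to all devices and to all iterations of round $j$.

We measure the oscillation of a schedule by $V_n=L\sum_{j=1}^{n-1}|\eta_j-\eta_{j-1}|$. A monotone schedule has $V_n\le1$, and a warm-up followed by a decay has $V_n\le2$.

**Theorem 1 (Lower bounds):** For each $Q\ge1$, there are $c,\kappa_0>0$, depending only on $Q$, with the following property. For every $\kappa\ge\kappa_0$, there are an instance with $M=K=2$ satisfying Assumptions 1 and 2, and an initial point, for which the statements below hold. Take any averaging times, any schedule satisfying Assumption 3, and any $0<\varepsilon\le1/(4Q^2)$. Suppose that $\mathcal E_n\le\varepsilon$.

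1. For Algorithm 1 with $Q\ge2$,
$$n\ge c\,\kappa^{1+1/(2Q)}\ln(1/\varepsilon).$$
2. For Algorithm 1 with $V_n\le\sqrt\kappa$,
$$n\ge c\,\kappa^{3/2}\ln(1/\varepsilon).$$
3. For the average-first variant with $Q\ge2$,
$$n\ge c\,\kappa^{3/2}\ln(1/\varepsilon).$$

*Proof:* See Appendix A. ■

*Remark 2:* The instance does not depend on the schedule. The bounds therefore hold for every realization of a random or adaptive schedule, and no choice of $R$ avoids them.

**Theorem 2 (Upper bounds):** Suppose that Assumptions 1–3 hold. Let $M$, $K$, and the dimension be arbitrary, let $R=1$, and let $0<\varepsilon<1$. Then Algorithm 1 satisfies $\mathbb E[\mathcal E_n]\le\varepsilon$ in each of the following cases.

1. The step sizes are those of Section IV-B, with $Q\ge2$, $a=\max\{128,\max\rho\}$, and $\tau=\kappa^{-1/(2Q)}/(aL)$, and
$$n\ge4a\,\kappa^{1+1/(2Q)}\ln(4/\varepsilon).$$
2. The step size is $\eta=1/(128QL\sqrt\kappa)$, and $n\ge512\,\kappa^{3/2}\ln(4/\varepsilon)$. This case also holds for the average-first variant.
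3. The iteration counts are those of Section IV-C, with $\eta=1/(128QL)$, and $n\ge512\,\kappa\ln(4/\varepsilon)$.

*Proof:* See Appendix B. ■

*Remark 3:* All three bounds of Theorem 1 are thus tight up to factors depending only on $Q$. For any fixed $R$, the exponent $1+1/(2Q)$ is attained by using zero steps in the rounds without averaging.

*Remark 4:* The restriction to $Q\ge2$ is necessary. For $Q=R=1$, alternating the step sizes $1/L$ and $0$ reproduces gradient descent on $f$. The same reduction would be available for every $Q$ if step sizes could vary freely inside a round. Theorem 1 therefore measures the cost of actually using $Q$ local iterations.

**Corollary 1:** There is a constant $C$, depending only on $Q$, such that on the instance of Theorem 1, $\mathcal E_n$ grows exponentially under Algorithm 1 for every $R$ and every constant step size $\eta\in[C/(L\sqrt\kappa),1/L]$.

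*Proof:* See Appendix A. ■

The next corollary uses the stationarity measure of [1].

**Corollary 2:** For every $Q\ge1$ and $n\ge1$, there is an instance with $M=K=2$, satisfying Assumption 1 and $H_m\preceq LI$, on which Algorithm 1 with any monotone schedule satisfying Assumption 3 has

$$\min_{j\le n}\|\nabla f(\bar\Theta^j)\|^2\ge c\,L\,[f(\Theta^0)-f(\Theta^*)]\,n^{-2/3}.$$

For $Q\ge2$, the same holds for all schedules satisfying Assumption 3, with $n^{-2Q/(2Q+1)}$ in place of $n^{-2/3}$. The constant $c>0$ depends only on $Q$.

*Proof:* Take $\varepsilon=1/(4Q^2)$. Let $\kappa$ be a sufficiently large multiple of $n^{2/3}$ or $n^{2Q/(2Q+1)}$, respectively. Theorem 1 gives $\mathcal E_j>\varepsilon$ for all $j\le n$. On the instance of Appendix A, the component of $\bar\Theta^j$ orthogonal to $\ker\bar H$ lies in the eigenspace of $\bar H$ for $L/\kappa$. Hence $\|\nabla f(\bar\Theta^j)\|^2=2(L/\kappa)\,\mathcal E_j\,f(\Theta^0)$. ■

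*Remark 5:* Full-batch least squares satisfies the smoothness and sampling assumptions of [1], but not its global gradient bound $\delta$. For a fixed horizon, a Huber loss with a large enough threshold leaves all iterates unchanged and supplies a finite, horizon-dependent $\delta$. Corollary 2 thus does not contradict [1]. It shows that the bound of [1] cannot be improved to a $\delta$-free $O(1/n)$ rate, even for convex, noiseless problems with a common minimizer.

## VI. Comparison With Baselines

The comparison is analytical; we report no experiments. The following standard computation shows that the loss requires both partitions.

**Proposition 1:** Suppose that Assumptions 1–3 hold, $R=1$, and $\eta=1/(QL)$. If $K=1$ or $M=1$, then $\mathcal E_n\le2(1-1/(2\kappa))^n$.

*Proof:* Normalize $L=1$ and $\Theta^*=0$. On $[0,1]$, we have $0\le\Lambda(\lambda)\le e^{-\lambda}\le1-\lambda/2$, and so $1/2\le\varphi\le1$.

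If $K=1$, then $D_m=H_m$, and (4) multiplies $\bar\Theta$ by $\sum_mp_m\Lambda(H_m)$. This matrix is symmetric, fixes $\ker\bar H$, and lies between $0$ and $I-\bar H/2$.

If $M=1$, use the norm defined by $\varphi(D_1)^{-1}$, a matrix between $I$ and $2I$. One round lowers the squared distance to any solution by at least $\Theta^\top\bar H\Theta$. This is at least $1/(2\kappa)$ times the squared distance to the solution set in that norm. ■

TABLE II. VFL ROUNDS DIVIDED BY $\ln(1/\varepsilon)$, FOR FIXED $Q\ge2$ AND THE BEST $R$

| Method | Best constant or monotone schedule | Best schedule |
|---|---|---|
| HFL or VFL alone | $O(\kappa)$ | $O(\kappa)$ |
| Hybrid, averaging first | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
| HFM | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{1+1/(2Q)})$ |
| HFM, geometric iteration counts | $O(\kappa)$ | $O(\kappa)$ |

## VII. Conclusion

On full-batch interpolating least squares, HFM with a monotone schedule is slower in the worst case than either of its components by a factor of order $\sqrt\kappa$. This answers the first question of Section I. For the second, the optimal exponent over round-wise schedules bounded by $1/L$ is $1+1/(2Q)$ for every $Q\ge2$. Reaching it requires both an oscillating schedule and HFM's order of exchange and averaging. The optimal exponents with mini-batches, nonquadratic losses, or longer steps remain open.

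## Appendix A. Proofs of Theorem 1 and Corollary 1

Normalize $L=1$. The constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on $Q$ and may change from line to line. Put $b=1/4$ and $s=\kappa^{-1/2}$. By the choice of $\kappa_0$, we may take $s\le b$ as small as needed. Sums over $j$ run from $0$ to $n-1$.

### A. The Instance

In $\mathbb R^{Q+1}$, define

$$D=\operatorname{diag}(\lambda_0,\dots,\lambda_Q),\quad \lambda_i=\frac14+\frac i{4Q},\quad w=\frac{(1,\dots,1)^\top}{\sqrt{Q+1}},\quad F=I-2ww^\top.$$

For a unit vector $x\perp w$, put $h=bw+sx$ and $A=hh^\top$. The *component indexed by $x$* has two silos of equal weight, zero labels, and two devices with $Q+1$ parameters each. The first silo has Hessian

$$H_1=\begin{pmatrix}D&A-D\\A-D&D\end{pmatrix}.$$

The matrix $H_2$ is obtained by replacing $D$ and $A$ with $FDF$ and $FAF$. The initial point is $(x,x)$.

On vectors $(\xi,\xi)$, the matrix $H_1$ acts as $A$, and $\|A\|\le1/8$. On vectors $(\xi,-\xi)$, it acts as $2D-A$, whose spectrum lies in $[3/8,1]$. Thus $0\preceq H_m\preceq I$ for both silos. On vectors $(\xi,\xi)$, the matrix $\bar H$ acts as $b^2ww^\top+s^2xx^\top$. Its smallest nonzero eigenvalue is therefore $s^2=1/\kappa$.

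The full instance is the direct sum of the $2Q$ components indexed by $\pm x_1,\dots,\pm x_Q$, where $x_1,\dots,x_Q$ is an orthonormal basis of $w^\perp$. Device $k$ holds the $k$th block of every component. Assumptions 1 and 2 hold, and the components evolve separately under a given schedule.

Fix a component. By induction in (4), both devices of silo 1 hold the same vector $\xi_j$, and both devices of silo 2 hold $F\xi_j$. The averaged block is $\xi_j-(w^\top\xi_j)w$, and

$$\xi_{j+1}=\xi_j-(h^\top\xi_j)\,\varphi_j(D)h-\iota_j(w^\top\xi_j)\,\Lambda_j(D)w. \tag{8}$$

Put $u_j(x)=x^\top\xi_j$. The averaged block is orthogonal to $w$, so its part outside the kernel is $u_j(x)x$. Consequently,

$$\mathcal E_n=\frac1{2Q}\sum_xu_n(x)^2. \tag{9}$$

### B. A Polynomial That Controls the Error

Define

$$\alpha_j=\iota_j\,w^\top\Lambda_j(D)w,\qquad \beta_j=b^2\,w^\top\varphi_j(D)w.$$

Both are nonnegative. Since $\Lambda_j+\lambda\varphi_j=1$ and $b^2\le\lambda_i\le1/2$, we have

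$$\alpha_j+\beta_j\le1,\qquad \alpha_j\ge2^{-Q}\iota_j,\qquad b^2\eta_j\le\beta_j\le b^2Q\eta_j. \tag{10}$$

Define a reference sequence by $\bar z_0=0$ and

$$\bar z_{j+1}=\bar z_j+\beta_j(1-\bar z_j)-\alpha_j\bar z_j. \tag{11}$$

It stays in $[0,1]$. Let $S=\sum_j\beta_j(1-\bar z_j)$. Summing (11) gives

$$\sum_j\alpha_j\bar z_j\le S. \tag{12}$$

Finally, let

$$\psi_j(\lambda;z)=b^2(1-z)\varphi_j(\lambda)-\iota_jz\Lambda_j(\lambda),\qquad \Psi(\lambda)=\sum_j\psi_j(\lambda;\bar z_j).$$

The polynomial $\Psi$ has degree at most $Q$ and does not depend on $x$. Let $\Gamma$ be the largest absolute value of its coefficients of $\lambda,\dots,\lambda^Q$.

**Lemma 1:** For every schedule and all averaging times,

$$\ln\mathcal E_n\ge c\,s\,\Gamma-C\,s^2S-\ln(2Q). \tag{13}$$

*Proof:* Fix $x$ and write $u_j=u_j(x)$. While $u_j>0$, put $z_j=-b\,w^\top\xi_j/(su_j)$, so that $h^\top\xi_j=su_j(1-z_j)$. Then (8) reads $\xi_{j+1}=\xi_j-(su_j/b)q_j$, where

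$$q_j=\psi_j(D;z_j)w+sb(1-z_j)\varphi_j(D)x.$$

Taking inner products with $x$ and $w$ gives the exact recursions

$$\frac{u_{j+1}}{u_j}=1-\frac sb\,x^\top q_j,\qquad z_{j+1}=\frac{z_j+w^\top q_j}{1-(s/b)\,x^\top q_j}. \tag{14}$$

Set $d_j=z_j-\bar z_j$ and $J_j=\beta_j|1-z_j|+\alpha_j|z_j|$. The matrices $\varphi_j(D)$ and $\Lambda_j(D)$ are diagonal and nonnegative, and $w$ has equal entries. Hence $b^2\|\varphi_j(D)\|\le(Q+1)\beta_j$ and $\iota_j\|\Lambda_j(D)\|\le(Q+1)\alpha_j$. It follows that

$$\begin{gathered}\|q_j\|\le CJ_j,\qquad \|q_j-\psi_j(D;z_j)w\|\le CsJ_j,\\ \|\psi_j(D;z_j)-\psi_j(D;\bar z_j)\|\le C(\alpha_j+\beta_j)|d_j|.\end{gathered} \tag{15}$$

We claim that $u_j>0$ and $|d_j|\le1$ for all $j$. This holds for $j=0$, because $u_0=1$ and $d_0=0$. Assume it for $j$. Then $|z_j|\le2$ and $J_j\le2(\alpha_j+\beta_j)\le2$. For small $s$, we get $|(s/b)x^\top q_j|\le1/2$, and so $u_{j+1}>0$. Moreover, (14) and (15) give

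$$z_{j+1}=z_j+\beta_j(1-z_j)-\alpha_jz_j+O(sJ_j).$$

Subtracting (11) yields

$$|d_{j+1}|\le(1-\alpha_j-\beta_j)|d_j|+CsJ_j. \tag{16}$$

The right side is at most $1$ when $2Cs\le1$, which proves the claim.

Summing (16) gives $\sum_j(\alpha_j+\beta_j)|d_j|\le Cs\sum_jJ_j$. By (12), we also have $\sum_jJ_j\le2S+\sum_j(\alpha_j+\beta_j)|d_j|$. For small $s$, these inequalities imply

$$\sum_jJ_j\le4S,\qquad \sum_j(\alpha_j+\beta_j)|d_j|\le CsS. \tag{17}$$

Now take logarithms in the first recursion of (14) and sum. Using $J_j\le2$, (15), and (17), we obtain

$$\ln u_n(x)=-\frac sb\sum_jx^\top q_j+O(s^2S)=-\frac sb\,x^\top\Psi(D)w+O(s^2S). \tag{18}$$

The sum $\sum_{i=1}^Q(x_i^\top\Psi(D)w)^2$ is the variance of the $Q+1$ numbers $\Psi(\lambda_0),\dots,\Psi(\lambda_Q)$. A polynomial of degree at most $Q$ with equal values at these nodes is constant. The square root of the variance is therefore a norm on such polynomials modulo constants. By equivalence of norms, it is at least $c\Gamma$.

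Hence some $x\in\{\pm x_1,\dots,\pm x_Q\}$ satisfies $-x^\top\Psi(D)w\ge c\Gamma$. Applying (18) to this $x$ and using (9) proves (13). ■

### C. Proof of Theorem 1

Define

$$Y_\ell=\sum_j\iota_j\bar z_j\eta_j^\ell,\qquad Z=\sum_j(1-\bar z_j)\eta_j^2,$$

where $Y_0=\sum_j\iota_j\bar z_j$. Since $\varphi_j$ has degree at most $Q-1$, the coefficient of $\lambda^Q$ in $\Psi$ is $(-1)^{Q+1}Y_Q$. All of its terms have the same sign, so they cannot cancel. This coefficient and the coefficient of $\lambda$ give

$$Y_Q\le\Gamma,\qquad \Big|QY_1-b^2\binom Q2Z\Big|\le\Gamma. \tag{19}$$

By (10), (12), and the Cauchy–Schwarz inequality,

$$Y_0\le2^QS,\qquad S^2\le C\Big(\sum_j(1-\bar z_j)\eta_j\Big)^2\le CnZ. \tag{20}$$

Suppose that $\mathcal E_n\le\varepsilon\le1/(4Q^2)$. Then $\ln(2Q)\le\frac12\ln(1/\varepsilon)$, so Lemma 1 gives $cs\Gamma+\frac12\ln(1/\varepsilon)\le Cs^2S$. Thus

$$S\ge c\,\kappa\ln(1/\varepsilon),\qquad \Gamma\le CsS. \tag{21}$$

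*Part 1.* Hölder's inequality and (19)–(21) give

$$Y_1\le Y_0^{1-1/Q}\,Y_Q^{1/Q}\le Cs^{1/Q}S.$$

Since $Q\ge2$, the second inequality of (19) yields $Z\le Cs^{1/Q}S$. By (20) and (21),

$$n\ge cSs^{-1/Q}\ge c\,\kappa^{1+1/(2Q)}\ln(1/\varepsilon).$$

*Part 2.* Let $\gamma_j=\eta_j/(w^\top\Lambda_j(D)w)$. This is a bounded Lipschitz function of $\eta_j\in[0,1]$, because the denominator is a polynomial that is at least $2^{-Q}$. We have $\gamma_j\alpha_j=\iota_j\eta_j$. Also $\varphi_j\ge Q\eta_j\Lambda_j$ on $[0,1]$ by (3), so $\gamma_j\beta_j\ge b^2Q\eta_j^2$.

Multiply (11) by $\gamma_j$ and sum. Summation by parts, with $0\le\bar z_j\le1$, gives

$$Y_1\ge b^2QZ-\sum_j\gamma_j(\bar z_{j+1}-\bar z_j)\ge b^2QZ-C(1+V_n).$$

Together with (19), and without using $\mathcal E_n\le\varepsilon$, this proves

$$\Gamma\ge b^2\binom{Q+1}2Z-C(1+V_n). \tag{22}$$

If $V_n\le\sqrt\kappa$, then (21) gives $1+V_n\le CsS$, and hence $Z\le CsS$. By (20) and (21), $n\ge cS/s\ge c\,\kappa^{3/2}\ln(1/\varepsilon)$.

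*Part 3.* An averaging round of the average-first variant equals two rounds of Algorithm 1: an averaging round with step size $0$, followed by a round without averaging. This representation at most doubles $n$, and it has $Y_1=0$. For $Q\ge2$, (19) and (21) give $Z\le CsS$. The conclusion follows as in Part 2. ■

### D. Proof of Corollary 1

For a constant step size, $V_n=0$, and (10) gives $Z\ge c\eta S$. By (13) and (22),

$$\ln\mathcal E_n\ge s(c\eta-Cs)S-C.$$

After an averaging round $j$, (10) and (11) give

$$1-\bar z_{j+1}=\alpha_j\bar z_j+(1-\beta_j)(1-\bar z_j)\ge\alpha_j\ge2^{-Q}.$$

So $S$ increases by at least $2^{-Q}b^2\eta$ per global round. The factor $c\eta-Cs$ is positive once $\eta$ exceeds a constant multiple of $s$. ■

## Appendix B. Proof of Theorem 2

Normalize $L=1$ and $\Theta^*=0$. The solution set is then $\ker\bar H$, which lies in the kernel of every $H_m$. Let round $j$ have $Q_j$ iterations, and put $\tau_j=\eta_jQ_j$. The spectrum of each $D_m$ lies in $[0,1]$, and on this interval

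$$0\le\varphi_j\le\tau_j,\qquad 0\le1-\Lambda_j\le\tau_j. \tag{23}$$

**Lemma 2:** Let $R=1$, and let the pairs $(\eta_j,Q_j)$ be independent and identically distributed with $\eta_j\in[0,1]$. Suppose that $\mathbb E\tau_j=\tau\le1/128$, that $\mathbb E\tau_j^2\le4\tau^2$, and that

$$|\mathbb E\varphi_j(\lambda)-\tau\,\mathbb E\Lambda_j(\lambda)|\le\frac\tau{4\sqrt\kappa}\qquad\text{for }\lambda\in[0,1]. \tag{24}$$

Then $\mathbb E[\mathcal E_n]\le4(1-\tau/(4\kappa))^n$.

*Proof:* Put $B_m=(\mathbb E\Lambda_j(D_m))^{-1}$ and $B=\sum_mp_mB_m$. By (23), $I\preceq B_m\preceq(1+2\tau)I$. Condition on the state entering round $j$, and mark the next state by a prime. Define

$$\hat\Theta=B^{-1}\sum_mp_mB_m\Theta_m,\qquad e_m=\Theta_m-\bar\Theta,\qquad e^2=\sum_mp_m\|e_m\|^2,$$

$$U=\min_{v\in\ker\bar H}(\hat\Theta-v)^\top B(\hat\Theta-v),\qquad G^2=\sum_mp_m\Theta_m^\top H_m\Theta_m.$$

We show that $U+e^2$ contracts in expectation.

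Recursion (4) commutes with a common translation by an element of $\ker\bar H$. We may therefore assume that $v=0$ attains the minimum. Then

$$\|\hat\Theta\|^2\le U,\qquad \hat\Theta^\top\bar H\hat\Theta\ge\frac U{2\kappa},\qquad \sum_mp_m\|H_m\Theta_m\|^2\le G^2.$$

Since $\sum_mp_me_m=0$, we have $\hat\Theta-\bar\Theta=B^{-1}\sum_mp_m(B_m-I)e_m$. Hence $\|\hat\Theta-\bar\Theta\|\le2\tau e$ and $\sum_mp_m\|\Theta_m-\hat\Theta\|^2\le2e^2$. Expanding $(\Theta_m-\hat\Theta)^\top H_m(\Theta_m-\hat\Theta)$ now gives

$$2\sum_mp_m\hat\Theta^\top H_m\Theta_m\ge\frac U{2\kappa}+G^2-2e^2. \tag{25}$$

By (4), $\hat\Theta'=\hat\Theta-B^{-1}g$, where

$$g=\sum_mp_mB_m\varphi_j(D_m)H_m\Theta_m+\sum_mp_m\big(B_m\Lambda_j(D_m)-I\big)e_m.$$

The second sum has mean zero by the definition of $B_m$. Thus (24) and $\|B_m\|\le4/3$ imply

$$\Big\|\mathbb Eg-\tau\sum_mp_mH_m\Theta_m\Big\|\le\frac{\tau G}{3\sqrt\kappa}. \tag{26}$$

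By (23), $\|g\|\le2(\tau_j+\tau)(G+e)$, so $\mathbb E\|g\|^2\le56\tau^2(G^2+e^2)$. We also have

$$U'\le U-2\hat\Theta^\top g+\|g\|^2,\qquad \frac{2G\sqrt U}{3\sqrt\kappa}\le\frac U{4\kappa}+\frac{G^2}2.$$

Combining these inequalities with (25) and (26) gives

$$\mathbb EU'\le\Big(1-\frac\tau{4\kappa}\Big)U-\frac\tau2G^2+2\tau e^2+56\tau^2(G^2+e^2).$$

Next, (4) gives

$$\Theta_m'-\bar\Theta=(I-\Lambda_j(D_m))e_m-\varphi_j(D_m)H_m\Theta_m.$$

The weighted variance $e'^2$ is at most the weighted second moment about $\bar\Theta$. Hence $\mathbb Ee'^2\le8\tau^2(G^2+e^2)$. Adding the two estimates and using $64\tau^2\le\tau/2$, we obtain

$$\mathbb E[U'+e'^2]\le\Big(1-\frac\tau{4\kappa}\Big)U+\frac{5\tau}2e^2\le\Big(1-\frac\tau{4\kappa}\Big)(U+e^2).$$

Initially, $e=0$ and $U\le2\operatorname{dist}(\Theta^0,\ker\bar H)^2$. At every time,

$$\operatorname{dist}(\bar\Theta,\ker\bar H)^2\le2U+8\tau^2e^2\le2(U+e^2).$$

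The lemma follows. ■

We now verify the three cases of Theorem 2.

*Case 1.* The choice of $a$ ensures $\eta_j\le1$ and $\tau\le1/128$. By (5), $\mathbb E\tau_j=\tau$ and $\mathbb E\tau_j^2=2Q\tau^2/(Q-1)\le4\tau^2$. By (6), the left side of (24) is at most $\tau^{Q+1}\le\tau/(128\sqrt\kappa)$. Lemma 2 applies.

*Case 2.* Here $\tau_j=\tau=1/(128\sqrt\kappa)$, and $\tau(1-\tau)\le\tau\Lambda_j\le\varphi_j\le\tau$ on $[0,1]$. The left side of (24) is at most $\tau^2$, so Lemma 2 applies.

For the average-first variant, $\bar\Theta'=\bar\Theta-\sum_mp_m\varphi_j(D_m)H_m\bar\Theta$. Translate so that $\bar\Theta\perp\ker\bar H$, and put $G^2=\bar\Theta^\top\bar H\bar\Theta\ge\|\bar\Theta\|^2/\kappa$. Since $|\varphi_j-\tau|\le\tau^2$,

$$\|\bar\Theta'\|^2\le\|\bar\Theta\|^2-2\tau G^2+2\tau^2\sqrt\kappa\,G^2+\tau^2G^2\le\Big(1-\frac\tau\kappa\Big)\|\bar\Theta\|^2.$$

*Case 3.* Here $\tau=1/128$ and $\mathbb E\tau_j^2=\eta^2(2Q^2+Q)\le3\tau^2$. By (7), the left side of (24) vanishes, so Lemma 2 applies.

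In every case, $n\ge(4\kappa/\tau)\ln(4/\varepsilon)$ suffices. ■
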